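# Synthesis with Probabilistic Constraints over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of synthesizing a loop under a probabilistic specification grows with its number of iterations $T$. Distribution-guided inductive synthesis (DIGITS) calls its synthesizer polynomially often in the sample size, but the degree is governed by a VC dimension that can be linear in $T$. We consider loops whose continuous state contracts and whose branch conditions share a single random offset, such as a set-point, that is drawn once and never refreshed. (*i*) We prove that DIGITS converges on every such loop with $O(\log T)$ samples and $\mathrm{poly}(T)$ synthesizer calls, for nonlinear dynamics in any dimension driven by arbitrary input streams. Without either hypothesis the cost can be exponential. (*ii*) We determine the worst-case degree of the polynomial: with $p$ holes, $q$ control modes and contraction rate $\lambda$, it is $p\,e^{(1+o(1))C}$ as $C=\ln q/\ln(1/\lambda)$ grows. (*iii*) For linear plants the degree falls to $p+o(1)$, and for time-invariant loops the dependence on $T$ disappears.

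## 1 Introduction

Many programs that we would like to synthesize need only be correct with high probability. Controllers are a central example: they run for many steps in an uncertain environment, and they must rarely fail.

DIGITS [1] reduces such problems to synthesis from examples. It samples $m$ inputs and asks a synthesizer for one program per feasible labeling of the sample. Drews, Albarghouthi and D'Antoni [2] showed that this takes $O(m^{d+1})$ calls, where $d$ is the VC dimension of the sketch. Their analysis concerns loop-free programs. Unrolling a loop $T$ times can make $d$ linear in $T$, and then the bound is exponential in $T$. Long loops are also where their experiments stop succeeding, on a thermostat with only three holes [3].

A known remedy is to add independent noise in every iteration [6,7,8]. Each branch condition is then unlikely to be a near tie, whatever happened earlier, and so nearby programs behave alike. But in the model of [1,2], randomness comes only from the inputs, and the thermostat draws its inputs once. A loop can learn such an input through feedback and then steer itself into near ties. Binary search does exactly this.

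We show that a loop whose state *contracts* cannot learn its input fast enough. Suppose the state contracts at rate $\lambda$ and the controller has $q$ modes. When $q\lambda<1$, a union bound over recent control paths suffices. Physical plants forget much more slowly (the thermostat has $q\lambda=1.8$), and our results hold for every $\lambda<1$. Throughout, $C=\ln q/\ln(1/\lambda)$ and $p$ is the number of holes.

- **An upper bound.** For fixed accuracy, DIGITS needs $O(p\log T)$ samples and $\tilde O(T^{\kappa p})$ synthesizer calls in expectation, where $\kappa=e^{(1+o(1))C}$. If the loop body does not vary with time, both bounds are independent of $T$ (Section 3).

- **A matching lower bound.** On some loops with affine updates and tests, every algorithm with the convergence guarantee of DIGITS makes $T^{(e^C-o(1))p}$ calls (Section 4).

- **Small exponents for linear plants.** For a fixed linear plant, $\kappa$ can be any number above 1. In particular, the thermostat of [2] needs at most $m^{4+o(1)}$ expected calls, however often its loop is unrolled (Section 5).

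## 2 An Overview of the Problem

We first recall what we need about DIGITS, and then define our loops.

### 2.1 Probabilistic Synthesis and DIGITS

Let $\mathcal P$ be a set of Boolean-valued programs and $\mathcal D$ an input distribution. The *distance* between two programs is the probability that they disagree. A program $P^*$ is *$\alpha$-robust* if all programs in $\mathcal P$ at distance less than $\alpha$ from it satisfy the given probabilistic postcondition. The goal is a correct program whose distance from a reference program $\hat P\in\mathcal P$ is within $\varepsilon$ of the best achieved by an $\alpha$-robust one. For $\varepsilon<\alpha$, it suffices to enumerate a program within distance $\varepsilon$ of the unknown target $P^*$, since a verifier then selects the best correct candidate.

For a sample $S$ of $m$ inputs, let $\Pi(S)$ be the set of labelings of $S$ realized by programs in $\mathcal P$. We use two facts from [2], which hold for every $\mathcal P$ and every synthesizer.

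- **(D1)** DIGITS enumerates a program for each labeling in $\Pi(S)$.
- **(D2)** It makes at most $m\,|\Pi(S)|$ synthesis queries [2, Lemma 1].

A sample is an *$\varepsilon$-net* for $P^*$ if every program at distance more than $\varepsilon$ from $P^*$ disagrees with $P^*$ somewhere on the sample. By (D1), DIGITS succeeds whenever it draws an $\varepsilon$-net.

### 2.2 Stable Sketches

**Program Model.** A program has holes $\theta\in\Theta\subseteq[0,1]^p$ and input $x=(u,z)$. Here $z$ is a real *offset*, and $u$ collects all other inputs, such as a stream of disturbances. The program keeps a *state* $s$ in a metric space $\Omega$ and a *mode* $a\in\{0,\dots,q-1\}$, where $q\ge2$.

```
s ← s_0;  a ← a_0
for t = 1, …, T:
    for j = 1, …, r:   σ[t,j] ← ( g[t,j](s) > z )
    a ← next[t](a, σ[t,1], …, σ[t,r])
    s ← f[t](s, a)
return out(σ)
```

We call the comparisons *tests* and $\sigma$ the *trace*. Any test may use $\ge$ in place of $>$. All of $s_0,a_0,g_{t,j},\mathrm{next}_t,f_t,\mathrm{out}$ may depend on $u$, and $s_0,g_{t,j},f_t$ may also depend on $\theta$. All functions are measurable. We write $P_\theta$ for the resulting program.

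**Definition 1 (Stable Sketch).** A sketch is *stable*, with parameters $\lambda<1$ and $L\ge1$, if

1. $\Omega$ has diameter at most 1;
2. each $f_t(\cdot,a)$ is $\lambda$-Lipschitz and each $g_{t,j}$ is 1-Lipschitz in the state;
3. $s_0$, $f_t$ and $g_{t,j}$ are $L$-Lipschitz in $\theta$ for the maximum norm.

It is *time-invariant* if $g_{t,j}$, $\mathrm{next}_t$ and $f_t$ do not depend on $t$. In that case we allow $T=\infty$. We set $T^*=1$ for time-invariant sketches and $T^*=T$ otherwise.

**Definition 2 (Smooth Offset).** For $\varphi\ge1$, the distribution $\mathcal D$ is *$\varphi$-smooth* if, conditionally on $u$, the offset $z$ has a density bounded by $\varphi$.

The distribution of $u$ is unrestricted. Only the individual updates contract: the loop as a whole is discontinuous and need not forget its initial state. The two constants 1 in Definition 1 are normalizations, obtained by rescaling the metric and $z$. Increasing $\lambda$ only weakens the definition, so we assume $\lambda\ge1/q$, that is, $C\ge1$.

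### 2.3 Why VC Dimension Is Not Enough

If the loop body is in linear arithmetic, the unrolled sketch has VC dimension $O(pT)$ [4]. Stability does not remove the linear growth in $T$.

**Example 1 (Binary Search).** Let $T=2I$, let $z$ be uniform on $[0,\frac12)$, and let $\theta\in[0,\frac12)$ be a multiple of $2^{-I}$. Start with $s=0$. For $i=1,\dots,I$, test $s+2^{-i}>z$, and if the test fails set $s\gets\min(1,s+2^{-i})$. Then reset $s$ and repeat with the tests $s+2^{-i}-\theta>z$.

The trace reveals $\lfloor2^Iz\rfloor$ and $\lfloor 2^I(z+\theta)\rfloor$, and hence $2^I\theta$. Return the inner product modulo 2 of the binary expansions of $\lfloor2^Iz\rfloor$ and $2^I\theta$. This gives $2^{I-1}$ programs at pairwise distance $\frac12$, and VC dimension $I-1$. The offset is 2-smooth, but $\lambda=1$.

Now fix any $\lambda<1$. Store $\lambda^ts$ after iteration $t$, and multiply both sides of every test by $\lambda^T$. The sketch becomes stable and keeps its VC dimension. Its programs are still pairwise far apart, but under an offset distribution of density $2\lambda^{-T}$.

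So neither hypothesis alone prevents exponential cost, and a proof that uses both must depend on the distribution.

## 3 The Efficiency of DIGITS on Stable Loops

We prove that near ties are rare, and then deduce the bounds on samples and queries.

### 3.1 Margins and Windows

The *margin* of an executed test is $|g_{t,j}(s)-z|$.

**Definition 3 (Margin Bound).** For $K\geq 1$, a sketch has *margin bound* $(K,\kappa)$ under $\mathcal D$ if, for all $\theta\in\Theta$ and $\xi\in(0,1]$,
$$\Pr_{x\sim\mathcal D}[\text{some test in the run of }P_\theta\text{ on }x\text{ has margin}\le\xi]\ \le\ K\xi^{1/\kappa}.$$

To establish such a bound we fix $u$ and $\theta$, so that only $z$ varies. A *window* is a finite sequence of iterations, numbered from 1, that satisfy conditions 1 and 2 of Definition 1. A *$z$-run* of a window executes it with offset $z$ from an arbitrary state and mode. The *word* of the run is the sequence of modes it chooses.

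Fix a state $s^*$. For any word $w$, let $\hat g_{t,j}(w)$ be the value of $g_{t,j}$ at the state reached from $s^*$ by forcing the modes $w_1,\dots,w_{t-1}$. Contraction gives two facts.

- **(F1)** In a run with word $w$, the value of test $(t,j)$ is within $\lambda^{t-1}$ of $\hat g_{t,j}(w)$.
- **(F2)** If $w$ and $w'$ agree on the $k$ positions before $t$, then $|\hat g_{t,j}(w)-\hat g_{t,j}(w')|\le\lambda^k$.

### 3.2 The Cost of Remembering the Offset

By (F2), a test can land very close to $z$ only if the recent modes spell out many digits of $z$. The more significant a digit is, the more recently it must have been written. A loop that often comes close to $z$ must therefore keep rewriting the $d$-th digit, at a rate proportional to $1/d$. These rates add up to a harmonic series, which eventually exceeds what the modes can carry. A loop that seldom comes close to $z$ has few possible words for a different reason: most of its decisions are forced.

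We make this precise with entropy. Below, $\log$ and the entropy $H$ are in base $1/\lambda$, so $\log q=C$. We need the sliding-window form of Han's inequality [14], which we reprove in Appendix A.1.

**Lemma 1.** Let $X_1,\dots,X_N$ and $V$ be finite random variables. With indices modulo $N$, put
$$Y_{i,d}=(X_{i-d},\dots,X_i),\qquad \Phi(d,V)=\frac1{d+1}\sum_{i=1}^NH(Y_{i,d}\mid V).$$
Then $\Phi(d,V)$ is non-increasing in $d$ for $0\le d\le N-1$, and $\Phi(N-1,V)=H(X_1,\dots,X_N\mid V)$.

The next lemma is the core of the paper. It says that, after discarding a few offsets, longer windows have a smaller growth rate of words.

**Lemma 2.** Fix $h>0$, an integer $\Lambda\ge2$, a real $G$ with $0<G\le\sum_{i=3}^{\Lambda+1}1/i$, and an integer $N\ge8\Lambda(h+1)$. The following holds for all $\ell\ge\ell_0(r,\lambda,\Lambda,N)$.

Split a window of length $N\ell$ into $N$ *chunks* of length $\ell$. Let $Z$ be a subset of a unit interval, and suppose the $z$-runs with $z\in Z$ produce at most $\lambda^{-h\ell}$ words on each chunk. Then there is a set $E$ of measure at most $2^N\lambda^\ell$ such that the $z$-runs with $z\in Z\setminus E$ produce at most $\lambda^{-h'N\ell}$ words on the whole window, where
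$$h'=\frac{h^2}{h+G}+\frac14 .$$

*Proof.* Translate so that $Z\subseteq[0,1)$. Implicit constants depend only on $r,\lambda,\Lambda,N$. Let $Q=\lceil\lambda^{-\ell}\rceil$. Round each offset $z$ down to a *grid point* $\zeta$ that has $\Lambda$ digits $D_1,\dots,D_\Lambda$ in base $Q$. Then $|z-\zeta|\le\lambda^{\Lambda\ell}$.

Call a chunk $i>\Lambda$ *critical* for $(w,\zeta)$ if it contains a test $(t,j)$ with
$$|\hat g_{t,j}(w)-\zeta|\le2\lambda^{\Lambda\ell}.$$
For $J\subseteq\{\Lambda+1,\dots,N\}$, let $R(\zeta,J)$ be the set of words $w$ such that $w$ is the word of a $z$-run for some $z\in Z$ that rounds to $\zeta$, and $J$ is the set of critical chunks for $(w,\zeta)$. We bound its size in two ways.

*Few critical chunks.* We claim that
$$\log|R(\zeta,J)|\le(\Lambda+|J|)\,h\ell. \tag{1}$$
It suffices to show that a word in $R(\zeta,J)$ is determined by its first $\Lambda$ chunks and its chunks in $J$. Suppose two words in $R(\zeta,J)$ agree there, and first differ at position $t$. Then $t$ lies in a non-critical chunk and $t-1\ge\Lambda\ell$. Each value $\hat g_{t,j}$ is the same for both words and is more than $2\lambda^{\Lambda\ell}$ from $\zeta$. In each run, the true test value is within $\lambda^{\Lambda\ell}$ of $\hat g_{t,j}$ by (F1), and the offset is within $\lambda^{\Lambda\ell}$ of $\zeta$. So all tests of iteration $t$ have the same outcomes in both runs. The previous modes agree, hence so do the new ones. This contradiction proves (1).

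*Many critical chunks.* We claim that there is a constant $c$ such that, for each $J$, fewer than $Q^{\Lambda-1}$ grid points violate
$$\log|R(\zeta,J)|\le(Nh-|J|G)\,\ell+c\log\ell. \tag{2}$$
Suppose at least $Q^{\Lambda-1}$ do. Draw $\zeta$ uniformly from them, and then draw $w$ uniformly from $R(\zeta,J)$. Let $X_1,\dots,X_N$ be the chunks of $w$.

Let $i\in J$ and $1\le d\le\Lambda$. Since $i>\Lambda$, the tuple $Y_{i,d}$ does not wrap around, and it contains the $d\ell$ modes before each iteration of chunk $i$. By (F2), it determines each of the $r\ell$ values $\hat g_{t,j}(w)$ in that chunk up to $\lambda^{d\ell}$. The chunk is critical, so $Y_{i,d}$ confines $\zeta$ to $r\ell$ intervals of length $6\lambda^{d\ell}=O(Q^{-d})$. Thus it leaves only $O(\ell)$ possibilities for $D_{\le d}=(D_1,\dots,D_d)$, and
$$H(Y_{i,d}\mid D_{<d})-H(Y_{i,d}\mid D_{\le d})=I(Y_{i,d};D_d\mid D_{<d})\ge H(D_d\mid D_{<d})-O(\log\ell).$$
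For $i\notin J$ the left side is still non-negative. Summing over $i$ and applying Lemma 1,
$$\Phi(d,D_{\le d})\le\Phi(d-1,D_{\le d-1})-\frac{|J|}{d+1}\,H(D_d\mid D_{<d})+O(\log\ell). \tag{3}$$

The deficits $\log Q-H(D_d\mid D_{<d})$ are non-negative, and their sum is $\Lambda\log Q-H(\zeta)\le\log Q$. Each weight $1/(d+1)$ is at most $\frac12$, so
$$\sum_{d=1}^\Lambda\frac{H(D_d\mid D_{<d})}{d+1}\ge\Big(\sum_{d=1}^\Lambda\frac1{d+1}-\frac12\Big)\log Q\ge G\ell .$$
Also $\Phi(0,D_{\le0})=\sum_iH(X_i)\le Nh\ell$. Summing (3) over $d$ and using Lemma 1 again,
$$H(w\mid\zeta)\le\Phi(\Lambda,\zeta)\le(Nh-|J|G)\,\ell+O(\log\ell).$$
The implicit constant does not depend on $c$. But $H(w\mid\zeta)$ is the average of $\log|R(\zeta,J)|$ over points that violate (2). For large enough $c$ this is a contradiction, which proves the claim.

*Combining the bounds.* Let $E$ be the set of offsets whose grid point violates (2) for some $J$. Its measure is at most $2^N/Q\le2^N\lambda^\ell$. Averaging with weights $G/(h+G)$ and $h/(h+G)$ shows that
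$$\min\{|J|h,\ Nh-|J|G\}\le\frac{Nh^2}{h+G}.$$
Sum the better of (1) and (2) over at most $Q^\Lambda$ remaining grid points and $2^N$ sets $J$. The logarithm of the number of words is then at most
$$\frac{h^2}{h+G}N\ell+\Lambda(h+1)\ell+O(\log\ell).$$
The middle term is at most $N\ell/8$, and so is the last term once $\ell$ is large. ∎

Iterating Lemma 2 leaves so few words that a union bound over them succeeds.

**Theorem 1 (Near Ties Are Rare).** Let
$$\kappa=\exp\big((\sqrt C+\ln C+8)^2\big)=e^{(1+o(1))C}.$$
There is a constant $c=c(q,r,\lambda)$ such that every stable sketch has margin bound $(c\varphi T^*,\kappa)$ under every $\varphi$-smooth distribution.

*Proof.* Set
$$G=\sqrt C,\quad\Lambda=\lceil e^{G+1}\rceil,\quad N=\lceil8\Lambda(C+1)\rceil,\quad h_0=C,\quad h_{i+1}=\frac{h_i^2}{h_i+G}+\frac14 .$$
Let $i^*$ be the first index with $h_{i^*}\le\frac12$, and let $M=N^{i^*}$. Appendix A.2 checks that Lemma 2 applies to each $h_i$ with $i<i^*$, and that $2\le M<\kappa$. Implicit constants now depend only on $q,r,\lambda$.

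Fix an integer $k\ge\ell_0$ and a unit interval of offsets. We claim that for $i\le i^*$, every window of length $N^ik$ has at most $\lambda^{-h_iN^ik}$ words once we discard offsets of measure at most $(N^i-1)2^N\lambda^k$. For $i=0$ there are only $q^k=\lambda^{-Ck}$ words. For the inductive step, a run of a window restricts to a run of each of its $N$ chunks. Discard the exceptional sets of the chunks and apply Lemma 2 with $\ell=N^ik$. The total measure discarded is at most $(N(N^i-1)+1)2^N\lambda^k$, as required.

Now let $n=Mk$, and consider a window of length $n+1$. Call $z$ *bad* if some $z$-run has a margin at most $\lambda^n$ in the last iteration. A bad offset is within 2 of some $g_{n+1,j}(s^*)$, so $4r$ unit intervals cover all bad offsets. In each interval, after discarding measure $O(\lambda^k)$, the first $n$ iterations have at most $\lambda^{-n/2}$ words. By (F1), each remaining bad offset is within $2\lambda^n$ of $\hat g_{n+1,j}(w)$ for one of these words. Hence the bad offsets are covered by a set of measure
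$$O(\lambda^k+\lambda^{n/2})=O(\lambda^k).$$

Fix $u$ and $\theta$. Every iteration $t$ of the program is the last iteration of a window of length $n+1$. For $t\le n$, we form this window by prepending iterations that set the state and mode to the constants $s_0$ and $a_0$. There are $T$ windows in general, and at most $n+1$ distinct ones if the sketch is time-invariant. So the probability of any margin at most $\lambda^n$ is $O(\varphi T^*k\lambda^k)$. This remains true after averaging over $u$.

Given a small $\xi$, take the largest $k$ with $\lambda^{Mk}\ge\xi$. Since $M<\kappa$, we have $k\lambda^k=O(\xi^{1/\kappa})$. The values of $\xi$ for which $k<\ell_0$ are covered by enlarging $c$. ∎

### 3.3 Polynomial Bound on the Number of Synthesis Queries

A margin bound lets us group programs that almost always agree. This is a bracketing argument in the usual sense [21].

**Lemma 3.** Suppose a stable sketch has margin bound $(K,\kappa)$, and for $0<\varepsilon\le1$ let
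$$\Gamma(\varepsilon)=\Big\lceil\frac{2L}{1-\lambda}\Big(\frac K\varepsilon\Big)^{\kappa}\Big\rceil^p .$$

1. For any target $P^*$, a sample of size $m\ge\frac2\varepsilon\ln\frac{\Gamma(\varepsilon/2)}\delta$ is an $\varepsilon$-net with probability at least $1-\delta$.
2. For any $m$, the expected number of synthesis queries of DIGITS is at most $e\,m\,\Gamma(1/m)$.

*Proof.* Given $\eta\in(0,1]$, let $\xi=(\eta/K)^\kappa$. Divide $[0,1]^p$ into $\Gamma(\eta)$ cubes of side at most $\Delta=(1-\lambda)\xi/(2L)$. In each cube that meets $\Theta$, choose some $\theta_0\in\Theta$. Let $U$ be the set of inputs on which $P_{\theta_0}$ has a margin at most $\xi$. It has probability at most $\eta$.

Let $\theta$ lie in the same cube. As long as $P_\theta$ and $P_{\theta_0}$ choose the same modes, their states differ by at most $L\Delta/(1-\lambda)$. Their test values then differ by at most $L\Delta/(1-\lambda)+L\Delta\le\xi$. By induction on $t$, the two traces coincide on every input outside $U$. So all programs in the cube agree outside $U$.

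For (1), take $\eta=\varepsilon/2$. If a cube contains a program at distance more than $\varepsilon$ from $P^*$, then all its programs disagree with $P^*$ on a common set of probability at least $\varepsilon/2$. The sample misses this set with probability at most $e^{-\varepsilon m/2}$. Take a union bound over the cubes.

For (2), take $\eta=1/m$. The programs in one cube realize at most $2^{|S\cap U|}$ labelings, and $\mathbb E\,2^{|S\cap U|}\le(1+1/m)^m\le e$. Sum over the cubes and apply (D2). ∎

Theorem 1, Lemma 3 and (D1) together give our main result.

**Theorem 2.** Consider a stable sketch under a $\varphi$-smooth distribution, and let $\kappa$ be as in Theorem 1. For every synthesizer and every target $P^*$, DIGITS with
$$m=O\Big(\frac1\varepsilon\Big(p\ln\frac{2\varphi T^*}\varepsilon+\ln\frac1\delta\Big)\Big)$$
samples enumerates a program within distance $\varepsilon$ of $P^*$ with probability at least $1-\delta$. That program is correct if $P^*$ is $\alpha$-robust and $\varepsilon<\alpha$. For every $m$, the expected number of synthesis queries is at most
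$$m\cdot O(\varphi T^*m)^{\kappa p}.$$
The implicit constants depend only on $q,r,\lambda,L$.

Neither bound depends on the dimension of the state, on the other inputs, or on how the output is computed from the trace. Both carry over to $\tau$-DIGITS, with the additional failure probability given in [2, Theorem 3].

As in [2], we count queries and do not bound the time to answer one. When queries are too expensive, the synthesizer can be bypassed: the $\Gamma(\varepsilon)$ representatives $\theta_0$ in Lemma 3 already come within $\varepsilon$ of every program.

## 4 The Degree of the Polynomial

The exponent $e^C$ reflects what stable loops can really do. We build one that performs a binary search while rewriting each digit just before it fades. Its schedule is a form of harmonic broadcasting [15].

**Theorem 3.** Fix $q,\lambda,p$ and any $\kappa<e^C$. For all large $T$, there is a stable sketch with $T$ iterations, $q$ modes, $q-1$ tests, $p$ holes and $L=1$ that contains at least $T^{\kappa p}$ programs at pairwise distance at least $\frac14$. Its only input is $z$, uniform on $[0,1)$, and its updates and tests are affine.

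*Proof.* Choose an integer $R$ such that $F=\lfloor CR\rfloor$ satisfies $(1+1/R)^F>\kappa$. Let $b$ be a large multiple of $R^F$, and set
$$b_k=b(1+1/R)^k,\qquad B=\Big\lceil\frac q{1-\lambda}\Big\rceil,\qquad\rho=\frac{q^{-b}}B,\qquad\omega=\frac{q^{-b_F}}B,\qquad n=\lceil Cb_F\rceil .$$

*The state.* We use a decaying shift register in $\mathbb R^n$ with the $\ell_1$ norm, initially zero:
$$f(s,a)=\Big(\frac{(1-\lambda)a}{q-1},\ \lambda s_1,\ \dots,\ \lambda s_{n-1}\Big).$$
This map is $\lambda$-Lipschitz and preserves the box $\prod_{l=1}^n[0,(1-\lambda)\lambda^{l-1}]$, whose diameter is at most 1. For $l\le n$, the mode chosen $l$ iterations ago equals
$$\frac{(q-1)\,s_l}{(1-\lambda)\lambda^{l-1}}. \tag{4}$$

*One phase.* A phase has a base value $\beta$, and its first iteration tests $\beta>z$. If $z-\beta\in[0,\rho)$, the rest of the phase finds the digits $d_i\in\{0,\dots,q-1\}$ in
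$$z-\beta=\frac1B\sum_{b<i\le b_F}d_iq^{-i}+(\text{a remainder in }[0,\omega)).$$
For $0\le k<F$, *level* $k$ consists of the $b_k/R$ positions $i\in(b_k,b_{k+1}]$. The iterations serve the $F$ levels in rotation, and each level serves its own positions in rotation. A position $i$ in level $k$ is thus served once every $Fb_k/R\le Ci$ iterations.

Let $\tilde d_i$ be the mode chosen when $i$ was last served in this phase, or 0 if it has not been served. To serve $i$, perform the tests
$$\beta+\frac1B\Big(\sum_{b<i'<i}\tilde d_{i'}q^{-i'}+jq^{-i}\Big)>z,\qquad j=1,\dots,q-1,$$
and let the new mode be the number of tests that fail.

By (4), the left side is affine in $s$. Each $\tilde d_{i'}$ that has been served is read from its own coordinate $l\le Ci'$, with coefficient at most $q^{-i'}\lambda^{-l}\le1$. So the tests are 1-Lipschitz.

If $\tilde d_{i'}=d_{i'}$ for all $i'<i$, then serving $i$ produces $d_i$. Every position is served at least once in any $n$ consecutive iterations. By induction, all digits up to position $i$ are correct after $(i-b)n$ iterations and stay correct. A phase therefore needs $O(b^2)$ iterations.

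*All phases.* Put $\theta_0=0$. Run one phase with $\beta=\theta_j+v\rho$ for each $j\in\{0,\dots,p\}$ and each integer $v$ with $-1/\rho\le v<1/\rho$. For each $j$, the initial tests identify the phase with $z-\beta\in[0,\rho)$. So the trace determines $\lfloor(z-\theta_j)/\omega\rfloor$ for every $j$. Let each hole range over the multiples of $\omega$ in $[0,1)$. Then the trace determines both $\lfloor z/\omega\rfloor$ and $\theta$.

By the Gilbert–Varshamov bound, there are at least $e^{1/(8\omega)}$ binary strings of length $1/\omega$ at pairwise relative distance at least $\frac14$. For large $b$, we can assign a different one to each of the $\omega^{-p}$ values of $\theta$. The program returns bit number $\lfloor z/\omega\rfloor$ of the string assigned to $\theta$.

The construction uses $O(b^2q^b)$ iterations. Take the largest admissible $b$ that fits within $T$, and pad with idle iterations. Then $q^b=T^{1-o(1)}$, so $1/\omega\ge q^{b(1+1/R)^F}\ge T^\kappa$ for large $T$. ∎

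**Corollary 1.** Suppose an algorithm obtains its candidates from the synthesizer and, for every target $P^*$, enumerates a program within distance $\frac1{10}$ of $P^*$ with probability at least $\frac12$. On the sketches of Theorem 3, it makes at least $\frac12T^{\kappa p}-1$ queries in expectation.

*Proof.* Each candidate is within $\frac1{10}$ of at most one of the $T^{\kappa p}$ programs, and only $\hat P$ is available without a query. ∎

For fixed accuracy, the optimal degree in $T$ for this guarantee thus lies between $p\,e^C$ and $p\,e^{C+O(\sqrt C\ln (C+1))}$, and DIGITS achieves the upper bound. The corollary does not exclude faster algorithms tailored to a particular postcondition.

## 5 Linear Plants

The loops of Theorem 3 read their state through coefficients that change in every iteration. A fixed linear plant cannot do this, and its exponent is far smaller.

### 5.1 A Near-Linear Margin Bound

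Fix a *plant*: a norm on $\mathbb R^\nu$, a matrix $A$ with $\|A\|\le\lambda$, vectors $v_0,\dots,v_{q-1}$, and linear forms $c_1,\dots,c_r$ of norm at most 1. A stable sketch with $\Omega\subseteq\mathbb R^\nu$ is *linear* over this plant if
$$f_t(s,a)=As+v_a,\qquad g_{t,j}(s)=\gamma\,c_j(s)+\beta_{t,j}.$$
The gain $\gamma\in[0,1]$ and the thresholds $\beta_{t,j}$ may depend on $u$ and $\theta$. By superposition, additive disturbances to the state can be absorbed into the $\beta_{t,j}$.

The next proof adapts Buzzi's argument for piecewise isometries [12]. What we need in addition is that the bound does not depend on the thresholds.

**Lemma 4.** For every $\eta>0$ there is a constant $c_\eta$, depending only on $\eta$ and the plant, such that any $n$ consecutive iterations of a linear sketch have at most $c_\eta e^{\eta n}$ words, over all offsets and all starting states and modes.

*Proof.* If $\gamma=0$, the outcomes depend only on the position of $z$ among $nr$ numbers, which gives at most $q(nr+1)$ words. Otherwise divide every test by $\gamma$, rescaling $z$ and the thresholds, so that $\gamma=1$. If $z$ is more than 1 away from all $nr$ numbers $g_{t,j}(s^*)$, the outcomes do not depend on the state, and we again get at most $q(nr+1)$ words. The remaining offsets lie in $nr$ intervals of length 2.

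Fix a block length $k$. For a word $w$ of length $i$, let $y(w)=\sum_{l=1}^iA^{i-l}v_{w_l}$. Choose $\rho>0$ so that $2\rho$ is smaller than every non-zero number $|c_j(y(w)-y(w'))|$ with $|w|=|w'|<k$. This choice depends only on $k$ and the plant. Call a set of pairs $(s,z)$ *small* if both its projections have diameter at most $\rho$. The remaining starting pairs are covered by $O_k(n)$ small sets.

Consider a block of $k$ iterations that starts from $(s,z)$ in a small set $X$. After a word $w$ of length $i<k$, test $j$ compares
$$c_j(A^is)-z\qquad\text{with}\qquad-\beta_{t,j}-c_j(y(w)).$$
The left side varies by at most $2\rho$ on $X$. As $w$ varies, distinct values of the right side are more than $2\rho$ apart. So for each $(i,j)$, at most one value of the right side gives a comparison that is not constant on $X$.

Given the starting mode, the word of the block is therefore determined by the truth values of at most $kr$ fixed affine inequalities in $\nu+1$ variables. These have at most $(kr+1)^{\nu+1}$ patterns. Under each resulting word $w$, the map $(s,z)\mapsto(A^ks+y(w),z)$ sends $X$ to a small set. Repeating block by block, the total number of words is
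$$O_k(n)\cdot(kr+1)^{(\nu+1)\lceil n/k\rceil}.$$
Choose $k$ so large that $(\nu+1)\ln(kr+1)<\eta k$. ∎

**Theorem 4.** For linear sketches, Theorems 1 and 2 hold with any $\kappa>1$, with constants that also depend on $\kappa$ and the plant.

*Proof.* Fix $u$ and $\theta$, and choose $n$ with $\lambda^{n+1}<\xi\le\lambda^n$. If $t>n$, the preceding $n$ modes determine the test values of iteration $t$ up to $\lambda^n$. If $t\le n$, the preceding $t-1$ modes determine them exactly. By Lemma 4, the offsets that give a margin at most $\xi$ in iteration $t$ lie in a set of measure at most $4r\lambda^nc_\eta e^{\eta n}$. For a time-invariant sketch, the same set serves for all $t>n$. The probability in Definition 3 is thus $O(\varphi T^*(n+1)\lambda^ne^{\eta n})$, which is $O(\varphi T^*\xi^{1/\kappa})$ for small enough $\eta$. Now apply Lemma 3. ∎

### 5.2 Thermostat Controller

The benchmark in [2, Appendix C] has three holes: a heating power $h\in[0,10]$ and two switching thresholds. Its inputs are an ambient temperature `lin` and an independent target `ltarget`. The temperature starts at `lin`, with the heater off, and follows
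$$\texttt{curL}\gets\texttt{curL}+h\cdot\texttt{isOn}-0.1\,(\texttt{curL}-\texttt{lin}).$$

Write $\texttt{curL}=\texttt{lin}+10hs$ and take `isOn` as the mode $a$. Then $s\in[0,1]$ and $s\gets0.9s+0.1a$. The benchmark updates before it tests, but its first update changes nothing, so it has the form of Section 2.2. Every condition on `curL`, including the final accuracy check, compares it with a quantity that does not involve `lin`. After dividing by 100, we have a time-invariant linear sketch with
$$\gamma=h/10,\qquad z=-\texttt{lin}/100,\qquad u=\texttt{ltarget}.$$
Since `lin` is a mixture of Gaussians with standard deviation 3, the offset is 14-smooth. Theorem 4 gives the following.

**Corollary 2.** On the thermostat, DIGITS converges with $O(\varepsilon^{-1}\ln(2/(\varepsilon\delta)))$ samples, and on $m$ samples it makes at most $m^{4+o(1)}$ synthesis queries in expectation. Both bounds are uniform in the number of unrollings.

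## 6 Related Work

**Synthesis & Probability.** DIGITS is due to Albarghouthi, D'Antoni and Drews [1], and the bound (D2) is from [2]. We leave their algorithm unchanged and replace the VC analysis. Smoothed proof search [3] introduced the thermostat and smooths the objective in order to optimize it numerically. Our results concern the original, discontinuous program. In reinforcement learning, PEGASUS [18] similarly searches for policies on a fixed sample of scenarios, with sample bounds polynomial in the horizon.

**Learning over Long Horizons.** Worst-case VC bounds grow at least linearly with the horizon for recurrent models [5]. In the spirit of smoothed analysis [19], Fathollah Pour and Ashtiani [6] obtain a logarithmic sample bound for recurrent networks with independent noise in every step. Block et al. [7,8] learn and plan in piecewise affine systems whose state is smoothed afresh at each step. These works need no contraction for such anti-concentration, because the noise supplies it directly. We have one random number for the whole execution, and anti-concentration is the statement to be proved. Lemma 3 is close in spirit to dispersion [17]. Zrnic and Hardt [20] use contraction to limit adaptivity in a different setting, adaptive data analysis.

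**Piecewise Contractions.** For time-invariant maps, generic thresholds are known to force asymptotic periodicity on the interval [11] and for injective affine branches in higher dimensions [10]. The step from counting words to bounding the measure of bad parameters is standard there. The closest result to ours is Chazelle's [9]. He shifts all guards of a Markov influence system by one random scalar. For irreducible systems, he shows that outside a set of measure $\varepsilon$ no new discontinuities appear after $O(\ln(1/\varepsilon))$ steps. This is a relative of the time-invariant case of Theorem 1 for rational stochastic matrices. Theorem 1 covers nonlinear and externally driven loops, which need not be periodic at all, and its exponent depends only on $C$.

**Harmonic Coding Bounds.** The summation of (3) follows the converse arguments for priority encoding and multilevel diversity coding [13,14]. The same harmonic sum governs video broadcasting, where bandwidth $C$ permits a start-up delay of order $e^{-C}$ [15,16]. There, decodability from every window is a requirement. A loop is under no such obligation and may approach its offset only at rare times of its own choosing. The two cases of Lemma 2, iterated across scales, show that this freedom does not change the leading term of the exponent.

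## A Miscellaneous Proofs

### A.1 Proof of Lemma 1

Let
$$\psi_k=\sum_{i=1}^NH(X_i\mid X_{i-k},\dots,X_{i-1},V).$$
Conditioning does not increase entropy, so $\psi_0\ge\psi_1\ge\dots\ge\psi_{N-1}$. The chain rule and cyclic reindexing give $\sum_iH(Y_{i,d}\mid V)=\psi_0+\dots+\psi_d$. Thus $\Phi(d,V)$ is a running average of a non-increasing sequence. For $d=N-1$, every $Y_{i,d}$ contains all $N$ variables. ∎

### A.2 The Parameters in Theorem 1

Recall that $G=\sqrt C\ge1$. Since $\sum_{i=1}^n1/i\ge\ln n+\frac12$, we have
$$\sum_{i=3}^{\Lambda+1}\frac1i\ge\ln\Lambda-1\ge G.$$

For $h\ge\frac12$, put $x=1/G+1/h$, so that $x\le3$. One step of the recurrence decreases $h$ by
$$\Delta(h)=\frac1x-\frac14\ge\frac1{12}.$$
Hence $i^*$ is finite, and $h_i\le C$ for $i\le i^*$. In particular $N\ge8\Lambda(h_i+1)$, so Lemma 2 applies.

The function $\Delta$ is increasing, and for $x\le3$,
$$\frac1{\Delta(h)}=\frac x{1-x/4}\le x+x^2\le\frac1G+\frac1h+\frac2{G^2}+\frac2{h^2}.$$
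Each step except the last stays above $\frac12$ and satisfies $\int_{h_{i+1}}^{h_i}dh/\Delta(h)\ge1$. Therefore
$$i^*\le1+\int_{1/2}^C\frac{dh}{\Delta(h)}\le1+\sqrt C+\ln(2C)+2+4\le\sqrt C+\ln C+8 .$$
Finally, $\Lambda\le2e^{G+1}$ and $N\le17\Lambda C$, so $\ln N\le\sqrt C+\ln C+5$. Since $i^*\ge1$, we obtain
$$2\le M=N^{i^*}<\exp\big((\sqrt C+\ln C+8)^2\big)=\kappa. \qquad∎$$
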